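# Exact Equilibrium Play for General Mean-Field Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that an agent who only has a simulator can play a Nash equilibrium of an entropy-regularized stationary mean-field game with no error. The state and action spaces are arbitrary. Agents interact in pairs through a kernel mean embedding and are replaced at a positive rate. We assume neither contraction nor monotonicity, only that some equilibrium has an invertible linearization, which holds generically. After one preprocessing step that succeeds with high probability, our algorithm draws actions exactly from an equilibrium policy and states exactly from its population. The expected number of simulator queries per draw is finite and independent of the state and action spaces. When the equilibrium is unique, there is no failure probability and agents need no communication. Conversely, an equilibrium can be played exactly at finite cost, in a game and its small perturbations, only if its linearization is invertible.

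## 1 Introduction

Mean-field games (MFG) describe a large population of symmetric agents through one representative agent and the distribution of everyone else's state (Huang et al., 2006; Lasry and Lions, 2007). A stationary Nash equilibrium (NE) consists of a policy and a population such that the policy is optimal against the population and the population is invariant under the policy. Reinforcement learning for MFG seeks such a pair from simulated experience (Guo et al., 2019).

On a continuous state space both objects are infinite-dimensional. Xie et al. (2020) addressed this by regularizing the policy with entropy and embedding the population in a reproducing kernel Hilbert space (RKHS). Their single-loop fictitious play converges at rate $\widetilde O(T^{-1/5})$. It assumes a contractive equilibrium map, bounded concentrability coefficients, and oracles for policy evaluation and population updates.

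Later work improved the rate and removed oracles, but two limitations remain. The guarantees need a global hypothesis, such as contraction, monotonicity or a model class of bounded complexity. They are also approximate: an agent who stops learning holds a policy that is not the equilibrium policy. To take part in the game, however, an agent does not need a description of that policy. She needs one correctly distributed action at her current state. This suggests the following question.

> *Can an agent play a Nash equilibrium of a general mean-field game exactly, with a finite expected number of simulator queries per action?*

We show that she can, and we determine for which equilibria.

The obstacle is circularity. Sampling one best response consumes many unbiased estimates of the mean-field state, and each estimate consumes many best responses. The resulting recursion need not terminate. We instead write the equilibrium embedding as a rough guess plus a small correction, and insert the correction into only a small random fraction of the simulator calls. Its effect then splits into a term that needs one recursive call and a term supported on a rare event. The recursion becomes a subcritical branching process whose mean output solves the equilibrium equation exactly.

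**Our Contributions.** First, we give an exact sampler for every game with pairwise interactions and turnover that has a regular equilibrium (Theorem 1). The game may have many equilibria, and they may be unstable under fictitious play. No function approximation or concentrability is needed. Second, if the equilibrium is unique, agents can run the sampler independently with no failure probability (Theorem 2). This covers contractive games and monotone games (Corollary 1). Third, we prove that regularity is generic and necessary, and that the cost of exact play is polynomially related to the condition number of the equilibrium (Theorem 3). Finally, we show that turnover cannot be dropped and that pairwise interaction cannot be weakened to smooth interaction (Theorem 4).

**Related Works.** Under contraction-type conditions, $\widetilde O(\varepsilon^{-2})$ samples suffice for finite games (Yardim et al., 2023) and for linearly parametrized ones (Zhang et al., 2024). Contraction typically requires strong regularization (Cui and Koeppl, 2021). Other positive results use monotonicity or concavity (Perrin et al., 2020; Geist et al., 2022), herding (Zeng et al., 2025), low-dimensional interactions (Light, 2025), or a model class of small eluder dimension (Huang et al., 2024). The unrestricted problem is PPAD-complete (Yardim et al., 2024). For a single agent, planning bounds that are independent of the state space go back to Kearns et al. (2002). Grill et al. (2019), Meunier et al. (2025) and Dam (2026) treat the regularized case. All these algorithms are approximate.

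Our tools come from exact simulation. Bernoulli factories turn coins of unknown bias into coins whose bias is a given function of it (Keane and O'Brien, 1994; Nacu and Peres, 2005; Huber, 2016). Dughmi et al. (2017) used them to remove sampling error from incentive constraints. Blanchet and Glynn (2015) construct unbiased, generally unbounded, estimators of finite-dimensional optimizers. Anand and Jerrum (2022) use subcritical recursion to sample spin systems. Our best-response subroutine combines the branching expansion of Wild (1951) with the fact that regularized optimal policies follow the natural policy gradient flow (Müller and Cayci, 2024). Our preconditioner is a two-grid iteration in the style of Atkinson (1973). The main new step is the exact solution of the equilibrium fixed point in Algorithm 3. To our knowledge, no earlier method samples a mean-field Nash equilibrium exactly from a simulator.

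**Notations.** We write $\|\cdot\|$ for the RKHS norm and the operator norm, and $\mathsf B_\rho$ for the closed RKHS ball of radius $\rho$ about $0$. For a signed measure, $\|\cdot\|_1$ is the total mass of its absolute value. The law $\mathrm{Geo}(p)$ gives mass $(1-p)p^j$ to each $j\ge0$. The notation $O(\cdot)$ hides universal constants.

## 2 Background and Preliminaries

### 2.1 Mean-Field Games

The state space $\mathcal S$ and the action space $\mathcal A$ are standard Borel. An agent at $s$ who plays $a$ receives mean reward $r(s,a,\mu)\in[0,R]$, where $\mu$ represents the population. With probability $\sigma$ she moves according to $\mathrm P(\cdot|s,a,\mu)$. Otherwise she is replaced by a new agent with state drawn from $\nu_0$.

**Assumption 1 (Turnover).** $0<\sigma<1$.

Agents evaluate the dynamics $\mathrm P$ with an effective discount factor $\gamma\in(0,1)$. Taking $\gamma=\sigma\gamma_0$ gives the stationary game of Xie et al. (2020) with discount $\gamma_0$ and transition kernel $(1-\sigma)\nu_0+\sigma\mathrm P$, since the two Q-functions differ by a constant. Taking $\gamma=\sigma$ gives games coupled through the discounted occupancy measure (Geist et al., 2022).

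### 2.2 Mean Embedding of Mean-Field States

Let $k$ be a positive semidefinite kernel on $\mathcal S$ with RKHS $\mathcal H$ and feature map $\phi(s)=k(s,\cdot)$. The embedding of a distribution $\mathcal L$ is $\mu_{\mathcal L}=\mathbb E_{s\sim\mathcal L}\,\phi(s)$.

**Assumption 2.** The kernel is known and measurable, $k(s,s)\le1$, and $\mathcal H$ is separable.

**Assumption 3 (Pairwise Interaction).** The reward and the transition kernel are defined for all $\mu\in\mathsf B_2$ and are affine in $\mu$.

Embeddings lie in $\mathsf B_1$, and the larger ball leaves room for noisy estimates. A basic example is $r=r_0(s,a)+\langle\psi(s,a),\mu\rangle$ with $r_0$ and $\psi$ bounded, shifted by a constant to be nonnegative. The strength of this interaction is unrestricted.

A *query* is a draw from $\nu_0$, a draw from the reference policy defined below, or a simulator call. The simulator takes $(s,a,\mu)$, where $\mu\in\mathsf B_2$ is a finite linear combination of features. Using fresh randomness, it returns a reward in $[0,R]$ with mean $r(s,a,\mu)$ and a state with law $\mathrm P(\cdot|s,a,\mu)$. When agents interact only through rewards, noisy observations of single encounters suffice (Appendix D.3).

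### 2.3 Entropy Regularization

Fix $\lambda>0$ and a reference policy $\pi_{\rm ref}$. Define
$$V^\pi_\mu(s)=\mathbb E\Big[\sum_{t\ge0}\gamma^t\big(r(s_t,a_t,\mu)-\lambda\,\mathrm{KL}(\pi(\cdot|s_t)\,\|\,\pi_{\rm ref}(\cdot|s_t))\big)\,\Big|\,s_0=s\Big].$$
For finite $\mathcal A$ and uniform $\pi_{\rm ref}$, this is entropy regularization up to a constant. Throughout we use
$$H=\frac1{1-\gamma},\qquad U=\frac{RH}{\lambda},\qquad M=\frac{16He^{2HU}}{(1-\sigma)^2}.$$

**Single-Agent MDP.** The optimal policy $\pi_\mu$ is given by the soft Bellman equations
$$Q_\mu=r+\gamma\mathrm PV_\mu,\qquad V_\mu=\lambda\log\int e^{Q_\mu/\lambda}\,d\pi_{\rm ref},\qquad \frac{d\pi_\mu}{d\pi_{\rm ref}}=e^{(Q_\mu-V_\mu)/\lambda}.\tag{1}$$
Both $Q_\mu$ and $V_\mu$ take values in $[0,RH]$, so $\pi_\mu\le e^U\pi_{\rm ref}$.

**Mean-field Dynamics.** Let $\mathrm P^\mu$ be the state transition kernel induced by $\pi_\mu$ and $\mathrm P(\cdot|\cdot,\cdot,\mu)$. The unique distribution satisfying $\mathcal L=(1-\sigma)\nu_0+\sigma\mathcal L\mathrm P^\mu$ is
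$$\mathcal L_\mu=(1-\sigma)\sum_{t\ge0}\sigma^t\nu_0(\mathrm P^\mu)^t.$$
Define $\Phi:\mathsf B_2\to\mathsf B_1$ by $\Phi(\mu)=\mu_{\mathcal L_\mu}$.

**Definition 1.** A regularized NE is a pair $(\pi^*,\mathcal L^*)=(\pi_{\mu^*},\mathcal L_{\mu^*})$ with $\Phi(\mu^*)=\mu^*$. We identify it with $\mu^*$. For $K\ge1$, it is *$K$-regular* if $I-\Phi'(\mu^*)$ is invertible with inverse of norm at most $K$. It is *regular* if this holds for some $K$.

The derivative $\Phi'$ exists by Lemma 2, and an NE exists by Lemma 4.

## 3 Exact Play Algorithm for MFG

The algorithm has three parts: a best-response sampler, a rough solution called the seed, and a recursive correction. Fix $K\ge1$ and set
$$b=\frac1{1024KM^3},\qquad \zeta=\frac b{72},\qquad \varepsilon=\frac{\zeta}{600K^2M^4}.$$

**Best Response.** An action is kept if a rollout from it ends well, and is redrawn otherwise.

> **Algorithm 1: Best response**
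>
> $\mathrm{Act}(s,x)$:
> 1. Draw $e\sim\mathrm{Exp}(1)$. If $e\ge x$, return a draw from $\pi_{\rm ref}(\cdot|s)$. Otherwise set $y=x-e$.
> 2. Draw $g\sim\mathrm{Geo}(\gamma)$. Set $s_0=s$ and $a_0=\mathrm{Act}(s,y)$. For $j=1,\dots,g$, simulate $s_j$ from $(s_{j-1},a_{j-1})$ and set $a_j=\mathrm{Act}(s_j,y)$.
> 3. Simulate a reward $\hat r$ at $(s_g,a_g)$. With probability $\hat r/R$ return $a_0$. Otherwise return $\mathrm{Act}(s,y)$.
>
> $\mathrm{State}$: Draw $\tau\sim\mathrm{Geo}(\sigma)$ and $s_0\sim\nu_0$. Simulate $\tau$ transitions with actions $\mathrm{Act}(s_t,U)$. Return $s_\tau$.

We draw $\tau$ and all the variables $e$ and $g$ in advance, as if the last call in line 3 were always made. These variables form the *plan*. Drawing a plan costs no queries, and the plan determines the number $N\ge1$ of potential queries. Each potential query has its own *slot*, which holds an element of $\mathsf B_2$. A simulator call uses the content of its slot as the argument $\mu$.

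**Lemma 1.** For both $\mathrm{Act}(s,U)$ and $\mathrm{State}$, we have $\mathbb EN^2\le M$, and given the plan, the law of the output is affine in each slot. Suppose that, given the plan, the slots hold independent random elements with mean $\mu$. Then the outputs have laws $\pi_\mu(\cdot|s)$ and $\mathcal L_\mu$, respectively.

Exact play therefore reduces to generating a random element of $\mathsf B_2$ whose mean is exactly $\mu^*$.

**Seed.** A seed is a vector $X\in\mathsf B_1$ together with a finite-rank operator $W$ satisfying $\|W\|\le2K$. It may be fixed or random. A random seed is drawn afresh each time $X$ or $W$ is used.

> **Algorithm 2: $\mathrm{Seed}(\delta)$**
> 1. Compute the subspace $\mathcal V$ of Lemma 4 with parameters $(\varepsilon,\delta/2)$. Let $\Pi$ be the orthogonal projection onto it. Choose an $\varepsilon$-net of $\mathcal V\cap\mathsf B_1$ with at most $(3/\varepsilon)^{\dim\mathcal V}$ points.
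> 2. At each net point $x$, average runs of $\mathrm{State}$ to obtain estimates $\widehat\Phi_x$ of $\Phi(x)$ and $\widehat D_x$ of $\Pi\Phi'(x)|_{\mathcal V}$. Use enough runs that all errors are at most $\varepsilon$ with probability $1-\delta/2$.
> 3. Accept $x$ if $\|\widehat\Phi_x-x\|\le5M\varepsilon$ and $\|(I-\widehat D_x)^{-1}\|\le2K$. Return $X=x$ and $W=(I-\widehat D_x)^{-1}\Pi$ for the first accepted point, or $(0,0)$ if there is none.

**Preconditioned Step.** The procedure $\mathrm{Step}$ returns $Y_1+W(Y_2-Y_1)$. Here $Y_1=\phi(\mathrm{State})$, and $Y_2=\phi(\mathrm{State})$ comes from a run in which each slot is filled by a separate inner run of $\phi(\mathrm{State})$. The plan of $\mathrm{Step}$ consists of the plans of all these runs. Its slots are those of the run for $Y_1$ and those of the inner runs.

Put $\mu_0=\mathbb EX$ and $\overline Wh=\mathbb E[Wh]$. If the slots hold i.i.d. elements with mean $\mu$, independent of the plan, then by Lemma 1 the output has mean
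$$G(\mu)=\Phi(\mu)+\overline W\big(\Phi(\Phi(\mu))-\Phi(\mu)\big).\tag{2}$$

**Mean-field Correction.** A *marked plan* is a plan for $\mathrm{Step}$ in which each slot is marked independently with probability $b$. Let $J$ be the number of marks and let $p=10K\,\mathbb P(J\ge2)/b$. This number depends only on $(\gamma,\sigma,U,K)$, and we will see that $p<1/4$.

> **Algorithm 3: Exact play**
>
> $\mathrm{Corr}$ takes one of three branches.
> 1. *With probability $1/4$:* call $\mathrm{Corr}$ once to get $Z'$. Keeping $Z'$ fixed, consider the random vector $\mathrm{Step}-X$, where slot $i$ holds $X_i+Z'$. Apply the range reduction of Lemma 3 to it with $(B,\beta)=(6K,b/12)$. Return four times the result.
> 2. *With probability $p$:* draw a marked plan conditioned on $J\ge2$. Call $\mathrm{Corr}$ $J$ times to get $Z_1,\dots,Z_J$. Run $\mathrm{Step}$ on this plan with $X_i$ in slot $i$, adding $Z_j/b$ to the $j$-th marked slot, and call the output $Y$. Run it again on the same plan, now adding $Z_1/b$ to every marked slot, and call the output $Y'$. Return $\frac b{10K}(Y-Y')$.
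> 3. *Otherwise:* return $0$.
>
> To play, run $\mathrm{Act}(s,U)$ or $\mathrm{State}$ with an independent copy of $X+\mathrm{Corr}$ in every slot.

Here the $X_i$ are independent copies of $X$. Branch 1 computes the response to one frozen correction. It makes many queries but only one recursive call. Freezing introduces a bias, because $G$ is nonlinear, and branch 2 cancels that bias.

## 4 Main Results

Assumptions 1–3 are in force unless stated otherwise. They already imply the smoothness we need.

**Lemma 2.** The map $\Phi$ is differentiable, $\|\Phi'\|\le M$, and $\Phi'$ is $M$-Lipschitz.

Lemmas 1 and 2 are proved in Appendix D. Our main theorem is proved in Appendix B.

**Theorem 1.** *Suppose the game has at least one $K$-regular NE, and let $\delta\in(0,1)$. Then $\mathrm{Seed}(\delta)$ makes at most $C_0\log(2/\delta)$ queries in expectation, where $C_0$ depends only on $(\gamma,\sigma,U,K)$. With probability at least $1-\delta$, there is an NE $(\pi^*,\mathcal L^*)$ for which Algorithm 3, run with the returned seed held fixed, has the following properties.*

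1. *At every state $s$, the returned action has law exactly $\pi^*(\cdot|s)$.*
2. *The returned state has law exactly $\mathcal L^*$.*
3. *Each run makes $O(K^8M^{14})$ queries in expectation.*

The probability $\delta$ is paid once, and a successful seed can be reused indefinitely. Given the seed, runs are independent. Hence $T$ runs estimate every bounded statistic of the equilibrium without bias at rate $T^{-1/2}$, and they estimate $\mu^*$ with mean squared error at most $1/T$.

A common seed lets agents agree on one equilibrium. When there is only one, they need share nothing.

**Theorem 2.** *Suppose the NE is unique and $K$-regular. Run Algorithm 3 with the random seed $\mathrm{Seed}(b/144)$. Then its outputs have laws exactly $\pi^*(\cdot|s)$ and $\mathcal L^*$, with no conditioning. The expected number of queries per run is bounded by a function of $(\gamma,\sigma,U,K)$.*

A population of agents who each run this algorithm privately is therefore playing $\pi^*$. In the simulator model, this gives a decentralized scheme of the kind left open by Xie et al. (2020).

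**Corollary 1.** *The hypothesis of Theorem 2 holds in both of the following cases.*

*(a) Contractive games. Let $\Lambda(\mathcal L)=(1-\sigma)\nu_0+\sigma\mathcal L\mathrm P^{\mu_{\mathcal L}}$. Suppose that $\|\mu_{\Lambda(\mathcal L)}-\mu_{\Lambda(\mathcal L')}\|\le\kappa\|\mu_{\mathcal L}-\mu_{\mathcal L'}\|$ for some $\kappa<1$ and all $\mathcal L,\mathcal L'$. Then one can take $K=1+\frac{1+HU}{2(1-\kappa)}$.*

*(b) Monotone games. Suppose that $\gamma=\sigma$, that $\mathrm P$ does not depend on $\mu$, and that*
$$\int\big(r(\cdot,\cdot,m)-r(\cdot,\cdot,m')\big)\,d(\xi-\xi')\le0$$
*for all state-action distributions $\xi,\xi'$ whose state marginals have embeddings $m,m'$. Then one can take $K=1+U/4$, for every $\lambda>0$.*

The condition in (a) is the conclusion of Lemma 1 of Xie et al. (2020), with $\kappa=d_1d_2+d_3$. Theorem 2 and Corollary 1 are proved in Appendix C.

### 4.1 Necessity of the Assumptions

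An algorithm tailored to one game could have the equilibrium built in. A lower bound must therefore require correctness under small perturbations.

Suppose that Assumption 3 holds on $\mathsf B_3$, and that the simulated reward takes values in $\{0,R\}$ and is independent of the simulated state. For $\|v\|<1/2$, let $\mathcal G_v$ be the game with reward $r(s,a,\mu+v)$ and transitions $\mathrm P(\cdot|s,a,\mu+v)$.

**Definition 2.** An NE $(\pi^*,\mathcal L^*)$ of $\mathcal G_0$ is *exactly playable at cost $C$* if some algorithm, which is not told $v$, has the following properties. For all $v$ near $0$, it halts almost surely on $\mathcal G_v$ and returns a state whose law is an equilibrium population of $\mathcal G_v$. On $\mathcal G_0$ this law is $\mathcal L^*$, and the expected number of queries is at most $C$.

**Theorem 3.** *An NE is exactly playable at finite cost if and only if it is regular. More precisely, a $K$-regular NE is exactly playable at cost $O(K^8M^{14})$, and an NE that is exactly playable at cost $C$ is $(1+C)$-regular. Moreover, for a residual, hence dense, set of shifts $v$, every NE of $\mathcal G_v$ is regular.*

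For an example, take $\mathcal S=\mathcal A=\{\pm1\}$ and $k(s,s')=ss'$, with $\nu_0$ and $\pi_{\rm ref}$ uniform. Let the next state equal the action, and let $r=R/2+Ra\mu/6$. Then $\Phi(\mu)=\sigma\tanh(R\mu/(6\lambda))$. There is one NE when $\sigma R<6\lambda$ and there are three when $\sigma R>6\lambda$. All of these are exactly playable, including the unstable one. At $\sigma R=6\lambda$ the NE is unique but is not exactly playable at finite cost.

The two structural assumptions cannot be omitted, even for contractive games.

**Theorem 4.** *(a) Let $\sigma=1$. There is a family of games with $2n$ states, satisfying Assumptions 2 and 3 and the condition of Corollary 1(a) with $\kappa=1/2$, on which sampling $\mathcal L^*$ exactly takes $\Omega(\log n)$ expected queries in the worst case.*

*(b) Let $\sigma<1$, and allow rewards that are $1$-Lipschitz and $C^\infty$ in $\mu$. There is a family of games with two states, two actions and $\kappa=0$ such that no algorithm samples $\pi^*$ exactly with finite expected cost on every member.*

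Theorems 3 and 4 are proved in Appendix E.

## 5 Conclusion

In a regularized mean-field game with pairwise interactions and turnover, the equilibria that can be played exactly at finite expected cost are precisely the regular ones. The cost does not depend on the state or action space.

These are results about query complexity and the regularized game, and the constants are large. The cost per draw is exponential in $R/(\lambda(1-\gamma)^2)$, and Algorithm 2 searches a grid whose size is exponential in a polynomial of $K$. It remains open to find the optimal dependence on $K$, to treat bounded pairwise interactions that lie in no known RKHS, and to make the method practical.

# Appendices

## A Technical Lemmas

We use the following published results.

- **(F1)** (Huber, 2016, Theorem 1.) Let $c>1$ be known. From i.i.d. coins of unknown bias $q$ with $cq\le1/2$, one can generate a coin of bias $cq$ with at most $19c$ flips in expectation.
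- **(F2)** (Pinelis, 1994.) The average of $n$ i.i.d. vectors in the unit ball of a separable Hilbert space is within $t$ of its mean with probability at least $1-2e^{-nt^2/8}$.
- **(F3)** (Athreya and Ney, 1972, Chapter III.) Consider a branching process with one ancestor, $\mathrm{Exp}(1)$ lifetimes and $1+\eta$ children per individual, where $\alpha=\mathbb E\eta>0$ and $\mathbb E\eta^2<\infty$. It does not explode, and its size at time $x$ has second moment $e^{2\alpha x}+(e^{2\alpha x}-e^{\alpha x})\,\mathbb E\eta^2/\alpha$.
- **(F4)** (Smale, 1965.) The regular values of a $C^1$ Fredholm map of index zero, from an open ball of a separable Hilbert space into that space, form a residual set.

We also use the Fredholm alternative: if $D$ is compact and $\|(I-D)h\|\ge\|h\|/c$ for all $h$, then $I-D$ is invertible and $\|(I-D)^{-1}\|\le c$.

**Lemma 3 (Range Reduction).** Let $Y$ be a random element of a separable Hilbert space with $\|Y\|\le B$ and $\|\mathbb EY\|\le\beta$, where $0<\beta\le B$ are known. From i.i.d. copies of $Y$ one can generate $\widetilde Y$ with $\mathbb E\widetilde Y=\mathbb EY$ and $\|\widetilde Y\|\le3\beta$, using at most $63(B/\beta)^4$ copies in expectation.

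*Proof.* Let $c=B/\beta$. If $c\le3$, return $Y$. Otherwise, call an average $\overline Y$ of $n=\lceil2c^3\rceil$ copies a *batch*, and call it *bad* if $\|\overline Y\|>2\beta$. By Chebyshev's inequality, a batch is bad with probability $q\le c^2/n\le1/(2c)$.

Draw one batch $\overline Y$. Using fresh batches and (F1), flip a coin of bias $cq$. On heads, draw fresh batches until a bad one $\overline Y'$ appears. Return
$$\widetilde Y=\overline Y\,\mathbf 1\{\overline Y\text{ is not bad}\}+c^{-1}\overline Y'\,\mathbf 1\{\text{heads}\}.$$
Its norm is at most $2\beta+\beta$. Its mean is $\mathbb E[\overline Y;\text{not bad}]+q\,\mathbb E[\overline Y\mid\text{bad}]=\mathbb EY$. The expected number of batches is at most $1+19c+c\le21c$, and $n\le3c^3$. ∎

**Lemma 4 (Finite-Dimensional Approximation).** Let $\varepsilon,\delta\in(0,1)$. There is a constant $C=C(\gamma,\sigma,U,\varepsilon)$ such that, with $C\log(2/\delta)$ expected queries, one can find a subspace $\mathcal V$ of dimension at most $C$, spanned by finite combinations of features, whose orthogonal projection $\Pi$ satisfies with probability at least $1-\delta$
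$$\|(I-\Pi)\Phi(\mu)\|\le\varepsilon\quad\text{and}\quad\|(I-\Pi)\Phi'(\mu)\|\le\varepsilon\qquad\text{for all }\mu\in\mathsf B_{3/2}.\tag{3}$$
Consequently $\Phi'(\mu)$ is compact for $\mu\in\mathsf B_{3/2}$, and an NE exists.

*Proof.* Let $\mathcal L_{\rm ref}$ be the law of $s_\tau$, where $\tau\sim\mathrm{Geo}(\sigma)$, $s_0\sim\nu_0$, actions follow $\pi_{\rm ref}$, and transitions use $\mu=0$. Affinity gives
$$\mathrm P(\cdot|s,a,\mu)+\mathrm P(\cdot|s,a,-\mu)=2\mathrm P(\cdot|s,a,0),$$
so $\mathrm P(\cdot|s,a,\mu)\le2\mathrm P(\cdot|s,a,0)$ on $\mathsf B_2$. Also $\pi_\mu\le e^U\pi_{\rm ref}$. Splitting according to whether $\tau\le T$, we get for all unit vectors $u$ and all $\mu\in\mathsf B_2$
$$|\langle u,\Phi(\mu)\rangle|\le(2e^U)^T\,\mathbb E_{\mathcal L_{\rm ref}}|\langle u,\phi(s)\rangle|+\sigma^{T+1}.\tag{4}$$

Put $\varepsilon'=\varepsilon^2/(4M)$. Choose $T$ with $\sigma^{T+1}\le\varepsilon'/2$, and define $\theta$ by $(2e^U)^T\sqrt{2\theta}=\varepsilon'/2$. Let $\Sigma=\mathbb E_{\mathcal L_{\rm ref}}[\phi(s)\otimes\phi(s)]$, and let $\widehat\Sigma$ be its empirical version from $\lceil8\theta^{-2}\log(2/\delta)\rceil$ samples. By (F2) in the Hilbert–Schmidt norm, $\|\Sigma-\widehat\Sigma\|\le\theta$ with probability at least $1-\delta$.

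Let $\mathcal V$ be spanned by the eigenvectors of $\widehat\Sigma$ with eigenvalue above $\theta$. Since $\operatorname{tr}\widehat\Sigma\le1$, we have $\dim\mathcal V\le1/\theta$. On the event above, each unit vector $u\perp\mathcal V$ has $\langle u,\Sigma u\rangle\le2\theta$. Then (4) and Cauchy–Schwarz give $\|(I-\Pi)\Phi\|\le\varepsilon'$ on $\mathsf B_2$.

For $\mu\in\mathsf B_{3/2}$, take a finite difference with step $t=\varepsilon/M\le1/2$. Lemma 2 gives $\|(I-\Pi)\Phi'(\mu)\|\le2\varepsilon'/t+Mt/2=\varepsilon$. This proves (3).

Since $\varepsilon$ is arbitrary, $\Phi'(\mu)$ is a norm limit of finite-rank operators, and $\Phi(\mathsf B_1)$ is totally bounded. Schauder's theorem gives a fixed point of $\Phi$. ∎

For operators $W$ and $D$, define
$$\mathrm{Res}(W,D)=\big(I-W(I-D)\big)D=D-WD+WD^2.$$

**Lemma 5.** Let $\Pi$ be the orthogonal projection onto $\mathcal V$, and suppose that $\|D\|\le M$ and $\|(I-\Pi)D\|\le\varepsilon$. Let $\widehat D:\mathcal V\to\mathcal V$ satisfy $\|\widehat D-\Pi D|_{\mathcal V}\|\le\varepsilon$ and $\|(I-\widehat D)^{-1}\|\le2K$. Then $W=(I-\widehat D)^{-1}\Pi$ satisfies $\|\mathrm{Res}(W,D)\|\le7KM\varepsilon$.

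*Proof.* Let $F=I-W(I-D)$, so that $\|F\|\le5KM$. For $h\in\mathcal V$ we have $Fh=W(\Pi D-\widehat D)h$, so $\|F\Pi\|\le2K\varepsilon$. The claim follows from $\mathrm{Res}(W,D)=F\Pi D+F(I-\Pi)D$. ∎

## B Proof of Theorem 1

Call a seed, fixed or random, *good* for an NE $\mu^*$ if
$$\|\mu_0-\mu^*\|\le\frac b{36}\qquad\text{and}\qquad\|\mathrm{Res}(\overline W,\Phi'(\mu^*))\|\le\frac1{72}.\tag{5}$$

**Step 1: A good seed gives an exact mean.**

**Lemma 6.** Suppose the seed is good for $\mu^*$. Then $\mathrm{Corr}$ halts almost surely, and its output $Z$ satisfies $\|Z\|\le b$ and $\mu_0+\mathbb EZ=\mu^*$. In expectation it uses $O(K^8M^{13})$ queries and draws of the seed.

**Step 2: Algorithm 2 finds a good seed.**

**Lemma 7.** $\mathrm{Seed}(\delta)$ makes at most $C_0\log(2/\delta)$ expected queries. Suppose a $K$-regular NE exists. Then with probability at least $1-\delta$ there is an NE $\mu^*$ with
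$$\|X-\mu^*\|\le\zeta\qquad\text{and}\qquad\|\mathrm{Res}(W,\Phi'(\mu^*))\|\le\zeta.$$

On the event in Lemma 7 the returned seed, held fixed, is good. By Lemma 6, $X+\mathrm{Corr}$ lies in $\mathsf B_2$ and has mean $\mu^*$. Lemma 1 then gives the exact output laws. A run has at most $M$ slots in expectation, so it costs $O(K^8M^{14})$ queries. This proves Theorem 1. ∎

### B.1 Proof of Lemma 6

**Properties of Step.** The output of $\mathrm{Step}$ has norm at most $1+4K\le5K$. Its number of slots $N_G$ is a sum of $N'+1$ independent copies of $N$, where $N'$ is a further independent copy. Hence
$$\mathbb EN_G^2\le\mathbb E(N'+1)^2\,\mathbb EN^2\le4M^2.$$
A run makes at most $2N_G$ queries.

From (2) we have $G(\mu^*)=\mu^*$ and $G'(\mu^*)=\mathrm{Res}(\overline W,\Phi'(\mu^*))$. By Lemma 2, $G'$ is Lipschitz with constant $M+2K(M^3+M^2+M)\le7KM^3$. Since $\frac1{72}+14KM^3b\le\frac1{36}$, we obtain
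$$\|G(\mu)-\mu^*\|\le\tfrac1{36}\|\mu-\mu^*\|\qquad\text{whenever }\|\mu-\mu^*\|\le2b.\tag{6}$$

**The recursion is finite.** Given the plan, $J$ is binomial with parameters $(N_G,b)$. Therefore
$$2\,\mathbb P(J\ge2)\le\mathbb E[J;J\ge2]\le\mathbb E[J(J-1)]\le4M^2b^2.$$
It follows that $p\le20KM^2b<1/4$. The expected number of recursive calls made directly by one call is
$$\frac14+\frac{10K}b\,\mathbb E[J;J\ge2]\le\frac14+40KM^2b\le\frac12.$$
The branch and $J$ are chosen with fresh randomness before any recursive call. The recursion tree is thus a Galton–Watson tree with mean offspring at most $1/2$. It is almost surely finite and has at most two nodes in expectation.

**The output is bounded.** We use induction on the height of the tree. Suppose that the recursive outputs have norm at most $b$. Then every slot holds an element of $\mathsf B_2$.

In branch 1, conditionally on $Z'$, the vector $\mathrm{Step}-X$ has norm at most $6K$ and mean $G(\mu_0+Z')-\mu_0$. By (5) and (6),
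$$\|G(\mu_0+Z')-\mu_0\|\le\frac{2b}{36}+\frac b{36}=\frac b{12}.$$
So Lemma 3 applies. The branch halts almost surely and returns a vector of norm at most $4\cdot3\cdot b/12=b$.

In branch 2 we have $\|Y-Y'\|\le10K$, so the output again has norm at most $b$.

**The mean is exact.** Let $z=\mathbb EZ$, and let $Z_1,Z_2,\dots$ be independent copies of $Z$. Branch 1 contributes
$$\mathbb E\,G(\mu_0+Z_1)-\mu_0\tag{7}$$
to $z$.

For branch 2, construct $Y$ and $Y'$ as in the algorithm, but from an unconditioned marked plan. In the run for $Y$, each marked slot receives its own copy of $Z$. Given the plan, and averaging over the marks, the slots are i.i.d. with mean $\mu_0+b\cdot z/b$. Hence $\mathbb EY=G(\mu_0+z)$.

In the run for $Y'$, given the plan and $Z_1$, the slots are i.i.d. with mean $\mu_0+Z_1$. Hence $\mathbb EY'=\mathbb E\,G(\mu_0+Z_1)$.

Given a marked plan with $J\le1$, the two runs have the same law. By the choice of $p$, the contribution of branch 2 is therefore
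$$p\cdot\frac b{10K}\,\mathbb E[Y-Y'\mid J\ge2]=\mathbb E[Y-Y']=G(\mu_0+z)-\mathbb E\,G(\mu_0+Z_1).\tag{8}$$

Adding (7) and (8) gives $\mu_0+z=G(\mu_0+z)$. Since $\|\mu_0+z-\mu^*\|\le2b$, inequality (6) forces $\mu_0+z=\mu^*$.

**Cost.** Count queries and seed draws made by one call, excluding its descendants. A run of $\mathrm{Step}$ costs $O(N_G)$, which is $O(M)$ in expectation. By Lemma 3 and Wald's identity, branch 1 costs $O((K/b)^4M)=O(K^8M^{13})$. Branch 2 contributes
$$p\cdot O\big(\mathbb E[N_G\mid J\ge2]\big)\le\frac{10K}b\cdot O(\mathbb EN_G)=O(KM/b).$$
Summing over the tree at most doubles the expectation. ∎

### B.2 Proof of Lemma 7

**Cost.** Let $d=\dim\mathcal V$. To form $\widehat D_x$, take finite differences along an orthonormal basis of $\mathcal V$ with step $t=\varepsilon/(M\sqrt d)$, and project them onto $\mathcal V$. Estimate each required value of $\Phi$ to within $t\varepsilon/(4\sqrt d)$. By Lemma 2, each column then has error at most $\varepsilon/\sqrt d$, so the operator error is at most $\varepsilon$. If $d=0$, only $\Phi(0)$ needs estimating.

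The number of values and their accuracy are controlled by $(\gamma,\sigma,U,K)$. Now (F2) and a union bound give the cost.

For the rest of the proof we work on the event, of probability at least $1-\delta$, that (3) holds and all estimates are accurate.

**Some point is accepted.** Let $\mu^\dagger$ be a $K$-regular NE. By (3), $\|(I-\Pi)\mu^\dagger\|\le\varepsilon$, so some net point $x$ has $\|x-\mu^\dagger\|\le2\varepsilon$. Then
$$\|\widehat\Phi_x-x\|\le\varepsilon+2M\varepsilon+2\varepsilon\le5M\varepsilon.$$
For $h\in\mathcal V$ we have $\|\widehat D_xh-\Phi'(\mu^\dagger)h\|\le(2\varepsilon+2M\varepsilon)\|h\|\le\|h\|/(2K)$. Hence $\|(I-\widehat D_x)h\|\ge\|h\|/(2K)$, and $x$ is accepted.

**Every accepted point is close to an NE.** Let $x$ be accepted and put $D_x=\Phi'(x)$. By Lemma 5, $\|\mathrm{Res}(W,D_x)\|\le7KM\varepsilon\le1/2$. Moreover,
$$(I+WD_x)(I-D_x)=I-\mathrm{Res}(W,D_x),\qquad\|I+WD_x\|\le3KM.$$
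The Fredholm alternative gives $\|(I-D_x)^{-1}\|\le6KM$.

Consider the map
$$\Psi(\mu)=\mu+(I-D_x)^{-1}(\Phi(\mu)-\mu)$$
on the ball of radius $\rho=72KM^2\varepsilon\le\zeta$ about $x$. Its derivative is $(I-D_x)^{-1}(\Phi'(\mu)-D_x)$, which has norm at most $6KM^2\rho\le1/2$. Also $\|\Psi(x)-x\|\le6KM\cdot6M\varepsilon=\rho/2$. So $\Psi$ is a contraction of this ball into itself. Its fixed point $\mu^*$ is an NE with $\|x-\mu^*\|\le\rho$.

On operators of norm at most $M$, the map $\mathrm{Res}(W,\cdot)$ is Lipschitz with constant $1+2K+4KM\le7KM$. Therefore
$$\|\mathrm{Res}(W,\Phi'(\mu^*))\|\le7KM\varepsilon+7KM^2\rho\le511K^2M^4\varepsilon\le\zeta.\qquad∎$$

## C Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Condition (5) involves only the mean of the seed, so occasional failures of Algorithm 2 do no harm. Let $\mu^*$ be the unique NE, $D=\Phi'(\mu^*)$ and $\delta=b/144$. By uniqueness, the bounds of Lemma 7 refer to this $\mu^*$. Even when they fail, $\|X-\mu^*\|\le2$ and $\|\mathrm{Res}(W,D)\|\le5KM^2$. Since $\mathrm{Res}$ is affine in $W$,
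$$\|\mu_0-\mu^*\|\le\zeta+2\delta=\frac b{36},\qquad\|\mathrm{Res}(\overline W,D)\|\le\zeta+5KM^2\delta\le\frac1{72}.$$
The random seed is therefore good, and Lemmas 6 and 1 give exactness. Each draw of the seed costs at most $C_0\log(288/b)$ expected queries. ∎

*Proof of Corollary 1.* Let $\mu^*$ be an NE, let $\mu\in\mathsf B_2$, and put $m=\Phi(\mu)$. In each case we show that
$$\|m-\mu^*\|\le(K-1)\|\mu-m\|.\tag{9}$$
This gives $\|\mu-\mu^*\|\le K\|\mu-\Phi(\mu)\|$, so the NE is unique. Taking $\mu=\mu^*+th$ and letting $t\to0$ gives $\|h\|\le K\|(I-\Phi'(\mu^*))h\|$. The Fredholm alternative then gives $K$-regularity.

We use that an affine function from $\mathsf B_2$ to $[0,c]$ is $c/4$-Lipschitz.

(a) From (1),
$$\|Q_\mu-Q_m\|_\infty\le H\Big(\frac R4+\frac{RH}4\Big)\|\mu-m\|\le\frac{RH^2}2\|\mu-m\|.$$
The map $q\mapsto e^q\pi_{\rm ref}/\int e^q\,d\pi_{\rm ref}$ is $1$-Lipschitz from $\|\cdot\|_\infty$ to $\|\cdot\|_1$. Hence $\|\pi_\mu(\cdot|s)-\pi_m(\cdot|s)\|_1\le\frac{HU}2\|\mu-m\|$. The transition kernel is $\frac12$-Lipschitz in $\mu$ for the norm $\|\cdot\|_1$. Since $\Lambda(\mathcal L_\mu)-\mathcal L_\mu=\sigma\mathcal L_\mu(\mathrm P^m-\mathrm P^\mu)$, we get
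$$\|m-\mu^*\|\le\|m-\mu_{\Lambda(\mathcal L_\mu)}\|+\|\mu_{\Lambda(\mathcal L_\mu)}-\mu^*\|\le\frac{1+HU}2\|\mu-m\|+\kappa\|m-\mu^*\|.$$
This is (9).

(b) Write $r_\mu=r(\cdot,\cdot,\mu)$. Let $\xi$ and $\xi^*$ be the laws of $(s_\tau,a_\tau)$ under $\pi_\mu$ and $\pi^*$, where $s_0\sim\nu_0$ and $\tau\sim\mathrm{Geo}(\gamma)$. Their state marginals have embeddings $m$ and $\mu^*$. Telescoping (1) gives
$$\mathbb E_{\nu_0}\big[V_\mu-V_\mu^{\pi^*}\big]=\lambda\,\mathbb E^{\pi^*}\sum_{t\ge0}\gamma^t\,\mathrm{KL}\big(\pi^*(\cdot|s_t)\,\|\,\pi_\mu(\cdot|s_t)\big).$$
By the chain rule, the right side is $\lambda$ times the KL divergence between the two laws of the trajectory stopped at $\tau$. By data processing and Pinsker's inequality, it is at least $\frac\lambda2\|\xi-\xi^*\|_1^2$.

Add the same inequality with $\mu$ and $\mu^*$ exchanged. The regularization terms cancel, and monotonicity yields
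$$\lambda\|\xi-\xi^*\|_1^2\le H\!\int(r_\mu-r_{\mu^*})\,d(\xi-\xi^*)\le H\!\int(r_\mu-r_m)\,d(\xi-\xi^*)\le\frac{HR}4\|\mu-m\|\,\|\xi-\xi^*\|_1.$$
Thus $\|m-\mu^*\|\le\|\xi-\xi^*\|_1\le\frac U4\|\mu-m\|$, which is (9). ∎

## D Additional Proofs

### D.1 Proof of Lemma 1

**Size of the plan.** In the plan of $\mathrm{Act}(s,x)$, each call waits an $\mathrm{Exp}(1)$ time. If its budget is not exhausted, it then creates $g+2$ calls. This is the process in (F3) with $\eta=g+1$, for which $\mathbb E\eta=H$ and $\mathbb E\eta^2=2H^2-H$. So the tree is almost surely finite, and its number $\ell$ of leaves satisfies $\mathbb E\ell^2\le2He^{2Hx}$.

A leaf makes one query, and a node with $g+2$ children makes $g+1$. The total is $2\ell-1$. For $\mathrm{State}$ we therefore have $N=1+2\sum_{t<\tau}\ell_t$, with independent copies $\ell_t$. Hence
$$\mathbb EN^2\le4\,\mathbb E(\tau+1)^2\cdot2He^{2HU}\le M.$$
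The same bound holds for a single call $\mathrm{Act}(s,U)$.

**Affinity.** A slot is read by at most one simulator call. The algorithm uses that call either for a next state or for a coin of bias $r/R$, never for both. In each case the law of what is used is affine in the slot. So the output law is affine in each slot.

Bounded affine functions on $\mathsf B_2$ are continuous and commute with expectation. Independent slots with mean $\mu$ may therefore be replaced, one at a time, by $\mu$. We now assume that all slots hold $\mu$.

**The output law.** For $x\in[0,U]$, let $(q_x,v_x)$ be the bounded solution of
$$q_x=(1-\gamma)\,x\,r/R+\gamma\mathrm Pv_x,\qquad v_x=\log\int e^{q_x}\,d\pi_{\rm ref}.$$
Put $f_x=e^{q_x-v_x}$ and $\pi^x=f_x\pi_{\rm ref}$. Then $f_0=1$ and $\pi^U=\pi_\mu$.

This is a smooth fixed-point equation for $q_x$ in the space of bounded measurable functions, and its derivative in $q_x$ has norm at most $\gamma$. By the implicit function theorem, $\theta_x=\partial_xq_x$ exists, is continuous in $x$, and satisfies
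$$\theta_x=(1-\gamma)\,r/R+\gamma\mathrm P\bar\theta_x,\qquad\bar\theta_x=\int\theta_x\,d\pi^x.$$
Thus $\theta_x(s,a)=\mathbb E[r(s_g,a_g,\mu)/R]$ for a rollout of $\pi^x$ from $(s,a)$ with $g\sim\mathrm{Geo}(\gamma)$. Also $\partial_xf_x=(\theta_x-\bar\theta_x)f_x$. Integrating $\partial_x(e^xf_x)$ gives
$$f_x=e^{-x}+\int_0^xe^{-(x-y)}\big[\theta_yf_y+(1-\bar\theta_y)f_y\big]\,dy.\tag{10}$$

Suppose the recursive calls of $\mathrm{Act}(s,x)$ return true draws from $\pi^y$. Then the right side of (10) is the density of its output. The three terms correspond to stopping in line 1, keeping $a_0$, and redrawing.

By induction, if all calls at depth $n$ are replaced by true draws, the output has law $\pi^x$. The probability that the tree reaches depth $n$ tends to zero. So the unmodified procedure also has law $\pi^x$. Taking $x=U$ proves the claim for $\mathrm{Act}$, and the claim for $\mathrm{State}$ follows from the formula for $\mathcal L_\mu$. ∎

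### D.2 Proof of Lemma 2

Given a plan, let $F(x_1,\dots,x_N)$ be the mean of $\phi(\mathrm{State})$ when slot $i$ holds $x_i$. By Lemma 1, $F:\mathsf B_2^N\to\mathsf B_1$ is affine in each argument, and $\Phi(\mu)=\mathbb EF(\mu,\dots,\mu)$.

Evaluate $F$ with one or two arguments set to $\pm2$ times a unit vector. This shows that each first partial derivative has norm at most $1/2$, and each mixed second derivative has norm at most $1/4$. The unmixed second derivatives vanish. So the first two derivatives of $\mu\mapsto F(\mu,\dots,\mu)$ are bounded by $N/2$ and $N^2/4$. Averaging over the plan and using $\mathbb EN\le\mathbb EN^2\le M$ proves the lemma. ∎

### D.3 Simulating from Single Encounters

Suppose that $\mathrm P$ does not depend on the population, and that the reward is $\int w(s,a,x)\,\mathcal L(dx)$ with $\|w(s,a,\cdot)\|\le L$. Suppose also that we can only observe bounded unbiased estimates of $w(s,a,x)$, with a known bound.

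For $\mu=\sum_ic_i\phi(x_i)\in\mathsf B_2$, summing these observations with weights $c_i$ gives an unbiased estimate of $\langle w(s,a,\cdot),\mu\rangle\in[-2L,2L]$. Lemma 3 reduces its range to $[-6L,6L]$. Adding $6L$ changes no equilibrium and yields a simulator satisfying Assumption 3 with $R=12L$.

The overhead depends only on $\sum_i|c_i|$ and on the observation bound relative to $L$. Each unit eigenvector spanning $\mathcal V$ in Lemma 4 equals its image under $\widehat\Sigma$ divided by an eigenvalue above $\theta$, so its coefficients have absolute sum at most $1/\theta$. Every vector placed in a slot is a combination of these eigenvectors and single features, with total absolute weight bounded in terms of $(\gamma,\sigma,U,K)$. Theorems 1 and 2 therefore hold in this observation model with larger constants.

## E Proofs of Theorems 3 and 4

### E.1 Proof of Theorem 3

The equilibria of $\mathcal G_v$ are the points $m\in\mathsf B_1$ with $m=\Phi(m+v)$. The relevant derivative at such a point is $\Phi'(m+v)$. Let $D=\Phi'(\mu^*)$.

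**Sufficiency.** Let $\mu^*$ be $K$-regular, and fix a subspace $\mathcal V$ satisfying (3). Put $\widehat D=\Pi D|_{\mathcal V}$. For $h\in\mathcal V$ we have $\|(I-\widehat D)h\|\ge(1/K-\varepsilon)\|h\|\ge\|h\|/(2K)$.

By (3) and Lemma 5, the fixed seed $X=\Pi\mu^*$, $W=(I-\widehat D)^{-1}\Pi$ satisfies (5) with strict inequalities. By the implicit function theorem, $\mathcal G_v$ has an NE $m_v$ that tends to $\mu^*$ as $v\to0$. So for small $v$ the same seed is good for $m_v$ in $\mathcal G_v$. Lemmas 6 and 1 give exact play at cost $O(K^8M^{14})$.

**Necessity.** Take an algorithm as in Definition 2, and let $m_v$ be the embedding of its output law on $\mathcal G_v$. By affinity on $\mathsf B_3$, the shift changes the reward law and the next-state law by at most $\|v\|/6$ each in total variation distance.

Couple the runs on $\mathcal G_0$ and $\mathcal G_v$ query by query. The probability that they first differ at query $i$ is at most $\|v\|/3$ times the probability that the run on $\mathcal G_0$ makes at least $i$ queries. Summing over $i$, the outputs differ with probability at most $C\|v\|/3$. Hence $\|m_v-\mu^*\|\le C\|v\|$.

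Put $h=m_v+v-\mu^*$, so that $\|h\|\le(1+C)\|v\|$. Since $h-v=\Phi(\mu^*+h)-\Phi(\mu^*)$, Lemma 2 gives
$$\|(I-D)h-v\|\le\tfrac M2(1+C)^2\|v\|^2.$$
Take $v=tu$ for a unit vector $u$, pair with $u$, and let $t\downarrow0$. This gives $\|(I-D^*)u\|\ge1/(1+C)$, where $D^*$ is the adjoint. Since $D^*$ is compact, the Fredholm alternative shows that $I-D^*$ has an inverse of norm at most $1+C$. The same then holds for $I-D$.

**Genericity.** By Lemmas 2 and 4, $I-\Phi$ is a $C^1$ Fredholm map of index zero on the interior of $\mathsf B_{3/2}$. By (F4), its regular values are residual. If $v$ is a regular value with $\|v\|<1/2$ and $m$ is an NE of $\mathcal G_v$, then $(I-\Phi)(m+v)=v$. So $I-\Phi'(m+v)$ is surjective, and hence invertible. ∎

### E.2 Proof of Theorem 4

**Part (a).** This is a quantitative form of the obstruction to stationary sampling identified by Asmussen et al. (1992).

Take $\mathcal S=[n]\times\{\pm1\}$, one action, zero reward, uniform $\nu_0$ and the identity kernel. For a hidden vector $z\in\{\pm1\}^n$, define the *type* of the state $s=(i,e)$ as $t(s)=ez_i$, and set
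$$\mathrm P(s'|s)=\frac1{2n}\Big(1+t(s')\big(\tfrac14+\tfrac12t(s)\big)\Big).$$
Thus the next index is uniform, and the next type has mean $\frac14+\frac12t(s)$. If $\nu$ is a difference of two distributions, then $\nu\mathrm P=\langle\nu,t\rangle\,t/(4n)$. Since $\|t\|_2^2=2n$, we can take $\kappa=1/2$. The mean type under $\mathcal L^*$ is $1/2$.

Suppose an exact sampler makes $N$ queries, with $\mathbb EN\le C$ for every $z$. Draw $z$ uniformly and let $q=\lceil n^{1/3}\rceil$. Call a run *clean* if $N\le q$ and every index returned by the simulator differs from all indices that have appeared so far in simulator calls or their answers. A run fails to be clean with probability at most
$$C/q+q^2/n\le(C+4)n^{-1/3}.$$

Condition on the sampler's own randomness and on a clean transcript. The posterior of $z$ is proportional to the product of the observed transition probabilities, and each factor introduces a new coordinate of $z$. So under the posterior, the coordinates never returned by the simulator are independent and uniform. Each returned state has a type with conditional mean $\frac14+\frac12t$, where $t$ is the type of the state queried.

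By induction, every coordinate returned within the first $j$ queries has posterior mean at most $\frac12(1-2^{-j})$ in absolute value. The posterior mean type of the output is therefore at most $\frac12(1-2^{-N})$. Exactness and Jensen's inequality give
$$\tfrac12\le\tfrac12\big(1-2^{-C}\big)+(C+4)n^{-1/3}.$$
Hence $C=\Omega(\log n)$.

**Part (b).** Take $\mathcal S=\mathcal A=\{\pm1\}$ and $k(s,s')=ss'$, so that $\mu$ is the mean state. Let $\nu_0$ and $\pi_{\rm ref}$ be uniform. The next state has mean $u\in(-\frac12,\frac12)$ regardless of $(s,a,\mu)$, so $\kappa=0$ and $\mu^*=\sigma u$.

The reward is an independent coin with mean $\frac12+af(\mu)$, where $f$ is $C^\infty$, $|f|\le\frac14$ and $|f'|\le1$. Then
$$\pi^*(1|s)=\tfrac12+\tfrac12\tanh\big(f(\sigma u)/\lambda\big).$$

Suppose an algorithm samples $\pi^*(\cdot|s)$ exactly with finite expected cost for all $(u,f)$. For $f=0$, let $n_u(B)$ be the expected number of simulator calls whose argument $\mu$ lies in $B$. This is a finite measure. For each $j$, the laws of the first $j$ queries under different values of $u$ are mutually absolutely continuous. So all the measures $n_u$ have the same countable set of atoms. Choose $u$ such that $\sigma u$ is not an atom.

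Let $f\ge0$ be a nonzero admissible bump supported on $I_\eta=[\sigma u-\eta,\sigma u+\eta]$, with its maximum at $\sigma u$. Coupling the runs for $f$ and for $0$, as in Appendix E.1, gives
$$\tfrac12\tanh\big(f(\sigma u)/\lambda\big)\le f(\sigma u)\,n_u(I_\eta).$$
Divide by $f(\sigma u)$, which lies in $(0,\eta]$, and let $\eta\to0$. The left side tends to $1/(2\lambda)$ and the right side tends to $0$, a contradiction. ∎
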